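\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\title{From Means to Medians: Robust Recovery with Nonlinear Networks via Double Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double over-parameterization fits corrupted data by a network plus a Hadamard-parameterized term with its own learning rate. In experiments it removes gross errors without early stopping, but its existing theory relies on convex duality and does not cover nonlinear networks. This paper gives a theory for networks of any architecture, depth and width, with no linearization. We construct a path from the mean of the observations to a smoothed median that does not depend on the network. Once the network has fitted the mean, its output follows this path for all later time, up to a Rademacher complexity and the error of a linear probe on its features. The probe error vanishes for symmetric corruption. For class-conditional label noise, a linear last layer is enough to remove it. For arbitrary independent corruption at any rate below $1/2$, and for salt-and-pepper noise at any rate below $1$, we prove that deep ReLU networks with a fixed skip connection are consistent when trained to zero loss, however their hidden features evolve.
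\end{abstract}

\section{Introduction}

A model with more parameters than data has many exact fits, and the training algorithm decides which one is returned. This \emph{implicit bias} is understood for several linear and bilinear models \cite{gunasekar,vaskevicius,woodworth}. You, Zhu, Qu and Ma \cite{you} showed that it can also separate a signal from gross errors. Given
\[
y=x_\star+s_\star\in\R^m,
\]
they model the signal $x_\star$ by $\phi(\theta)$ and the corruption $s_\star$ by $g\circ g-h\circ h$. They then minimize the squared residual by gradient descent, with one learning rate for $\theta$ and another for $(g,h)$. This is \emph{double over-parameterization} (DOP).

\myparagraph{Robust recovery with linear and commuting models}
When $\phi$ is a matrix factorization observed through commuting measurements, the limit of DOP from vanishing initialization minimizes a nuclear plus $\ell_1$ norm \cite{you}. Liu, Zhu, Qu and You \cite{sop} proved a counterpart for linear $\phi$ and deduced exact recovery under incoherence. Both results identify the limit with the solution of a convex program.

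\myparagraph{Robust recovery with nonlinear networks}
The main practical successes of DOP use nonlinear networks. With a deep image prior \cite{dip} it removes salt-and-pepper noise from images with $70\%$ of their pixels corrupted \cite{you}. With a residual network it prevents the memorization of wrong labels \cite{sop}. You et al.\ left the explanation of the nonlinear case open.

The closest analyses work in the kernel regime, where a network is replaced by its linearization. They cover early stopping \cite{heckel,lso,jlt}, activations that overfit benignly \cite{haas}, and a linear auxiliary variable for each example, which Hu, Li and Yu \cite{hu} showed to be equivalent to kernel ridge regression. Outside this regime there is in general no convex program to appeal to \cite{vardi,glrl}, and continued training can undo features that were learned earlier \cite{montanari}. To our knowledge, no recovery guarantee was available for DOP with a network that learns its features.

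\myparagraph{Overview of results and contributions}
We describe the implicit bias through the \emph{trajectory of the output}. Least-squares training first fits the mean $\E y$, which the corruption has biased. We show that the sparse variables then steer the output from the mean to a smoothed median, along a path determined by the law of the data (Theorem~\ref{thm:main}). This has three consequences (see also Table~\ref{tab}).
\begin{itemize}
\item \emph{Symmetric corruption.} For every network, training forever is as good as the best early stopping, up to a constant factor and a complexity term. Any fraction of the entries may be corrupted (Corollary~\ref{cor:sym}).
\item \emph{Label noise.} A network with a linear last layer that fits the mean of the noisy labels goes on to recover the clean labels. It does not need to know the flip rates (Theorem~\ref{thm:label}).
\item \emph{Arbitrary corruption.} Deep ReLU networks with a fixed skip connection are consistent for the conditional median, with no assumption on their training trajectory (Theorem~\ref{thm:univ}).
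\end{itemize}

\begin{table}[h]
\centering\small
\caption{Guarantees for over-parameterized training on corrupted data.}\label{tab}
\begin{tabular}{l|cccc}
\toprule
 & Early stopping & Auxiliary variables & DOP & This\\
 & \cite{heckel,lso} & \cite{hu} & \cite{you,sop} & paper\\
\midrule
Trains to zero loss? & & $\checkmark$ & $\checkmark$ & $\checkmark$\\
Removes the bias of $\E y$? & & & $\checkmark$ & $\checkmark$\\
Nonlinear features may move? & & & & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

The proof uses one dynamical property of the hidden layers: their motion never increases the loss. The main work concerns the sparse variables, which do not depend on the architecture.

\section{Main Results and Algorithms}

\subsection{A Doubly Over-parameterized Network}

On $\R^m$ we use $\ip{a}{b}=\frac1m\sum_i a_ib_i$ and its norm $\|\cdot\|$. On parameters, $|\cdot|$ is the Euclidean norm. Scalar functions and products act entrywise, and $c,C$ denote positive absolute constants. Outputs may be unbounded, so we measure errors by
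\[
\err(a,b)=\frac1m\sum_i\min\{(a_i-b_i)^2,1\}.
\]

The observations $y_i\in[-1,1]$ are independent and have arbitrary laws. Let $\mu=\E y$. The model $\phi$ is any map into $\R^m$ that is $C^1$, or locally Lipschitz and definable in an o-minimal structure, as ReLU networks are. Its initialization $\theta_0$ is fixed and satisfies $\|\phi(\theta_0)\|\le1$. Put
\[
s=g\circ g-h\circ h,\qquad \rho=y-\phi(\theta)-s .
\]
We study the gradient flow of $\frac12\|\rho\|^2$ with discrepant learning rates:
\begin{equation}\label{eq:flow}
\frac{d\theta}{dt}\in\frac1m\sum_i\rho_i\,\partial\phi_i(\theta),\qquad
\frac{dg}{dt}=\alpha\rho\circ g,\qquad \frac{dh}{dt}=-\alpha\rho\circ h,\qquad g_0=h_0=\gamma\mathbf 1 .
\end{equation}
Here $\partial$ is the Clarke subdifferential, and solutions are absolutely continuous. Up to the normalization of $\alpha$, this is the flow of \cite{you}. Throughout,
\[
\alpha>0,\qquad 0<\gamma\le\tfrac12,\qquad \sigma=2\gamma^2,\qquad R=\frac1{\gamma\sqrt\alpha}.
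\]
We write $\theta=(\vartheta,a)$, where $\phi$ is affine in the \emph{readout} $a$, with feature matrix $F(\vartheta)$. The readout may be empty, so this is no restriction.

\subsection{A Path from the Mean to the Median}

For a scalar random variable $y\in[-1,1]$, define $x_\tau\in\R$ and $\bar u_\tau:\R\to\R$ by
\begin{equation}\label{eq:ref}
\partial_\tau\bar u_\tau(\zeta)=\zeta-x_\tau-\sigma\sinh\bar u_\tau(\zeta),\qquad
x_\tau=\E\big[y-\sigma\sinh\bar u_\tau(y)\big],\qquad \bar u_0=0 .
\end{equation}
This describes DOP for an ideal predictor that sees infinitely many copies of $y$ and keeps their mean residual at zero. The path starts at $x_0=\E y$.

\begin{proposition}\label{prop:end}
The path exists for all $\tau\ge0$ and converges to the solution $x_\infty$ of
\[
\E\arsinh\big((y-x)/\sigma\big)=0 .
\]
\begin{enumerate}
\item[(a)] If $y$ is symmetric about $x_\star$, then $x_\tau=x_\star$ for all $\tau$.
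\item[(b)] If $\Prob(y\ne x_\star)\le p<1/2$, then $|x_\infty-x_\star|\le3\sigma^{1-2p}$.
\item[(c)] If $x_\star$ is replaced with probability $p<1$ by a uniform sign, then $|x_\infty-x_\star|\le2\sigma^{1-p}$.
\item[(d)] If $y$ has a unique median, then $x_\infty$ tends to it as $\gamma\to0$.
\end{enumerate}
\end{proposition}

Applying \eqref{eq:ref} to the law of each $y_i$ gives a deterministic \emph{reference path} $x_\tau\in\R^m$. A dot will always mean $d/d\tau$.

\subsection{Implicit Bias for an Arbitrary Network}

Three quantities control the distance from the output to the reference path. The \emph{early error} measures how well the network has fitted the mean at a time $t_0\ll1/\alpha$:
\[
\delta(t_0)=\|\phi(\theta_{t_0})-\mu\|^2+\alpha\int_0^{t_0}\big(1+\|\phi(\theta_t)\|_\infty\big)\,dt .
\]
The \emph{complexity} measures how well the network can correlate with a vector $\varepsilon$ of independent uniform signs:
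\[
\cW(R)=\E\sup_{|\theta-\theta_0|\le R}\big|\ip{\varepsilon}{\phi(\theta)-\phi(\theta_0)}\big| .
\]
The \emph{probe error} measures how well the current features $F_\tau=F(\vartheta_{\tau/(2\alpha)})$ represent the velocity of the path:
\[
\cA(t_0)=\int_{2\alpha t_0}^\infty e^{\sigma\tau}A(\tau)\,d\tau,\qquad
A(\tau)=\min_v\big\{\|\dot x_\tau-F_\tau v\|^2+\alpha|v|^2\big\}.
\]
The integral is finite, because $\|\dot x_\tau\|\le6e^{-\sigma\tau}$ by Lemma~\ref{lem:env} below.

\begin{theorem}\label{thm:main}
There is a random variable $\cN=\cN(y)\ge0$ with $\E\cN\le\cW(R)$ such that the following holds almost surely. Every solution of \eqref{eq:flow} converges to a point of zero loss. For every $t_0\ge0$ and every $t\in[t_0,\infty]$,
\[
\err\big(\phi(\theta_t),\,x_{2\alpha t}\big)\le C_\gamma\big(\delta(t_0)+\cA(t_0)+\cN\big),
\qquad C_\gamma=\exp\big(C\log^2(1/\gamma)\big).
\]
\end{theorem}

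The constant depends only on $\gamma$. In particular, it does not depend on the architecture, on any Lipschitz or smoothness constant of $\phi$, or on the training time. The time $t_0$ may depend on the data and is not used by the algorithm. Since $s_\infty-s_\star=x_\star-\phi(\theta_\infty)$, recovering the signal also recovers the corruption.

For symmetric corruption, Proposition~\ref{prop:end}(a) gives $\cA=0$.

\begin{corollary}\label{cor:sym}
If each entry of $s_\star$ is symmetric about zero, then for every model $\phi$,
\[
\E\err\big(\phi(\theta_\infty),x_\star\big)\le C_\gamma\Big(\E\inf_{t_0}\delta(t_0)+\cW(R)\Big).
\]
\end{corollary}

For smooth models, the early error can be bounded in advance by that of noise-free training.

\begin{proposition}\label{prop:clean}
Suppose that each $\phi_i$, its gradient and its Hessian are bounded by $H$ within distance $\sqrt{2T}$ of $\theta_0$. Let $\theta^\circ$ be the gradient flow of $\frac12\|\phi(\theta)-\mu\|^2$ from $\theta_0$. If $\alpha\le1$, then
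\[
\E\delta(T)\le2\|\phi(\theta^\circ_T)-\mu\|^2+C_{H,T}(\alpha+1/m).
\]
\end{proposition}

Thus, when $\cW(R)$ is small, a signal that the network learns from clean data in bounded time is also learned by DOP from symmetrically corrupted data, and it is not lost later.

\subsection{Extension to Label Noise and Arbitrary Corruption}

For asymmetric corruption the path moves, and the network has to move with it. Under label noise, the velocity of the path is an affine function of its position. A linear last layer can therefore produce this velocity from the network's own output.

\begin{theorem}\label{thm:label}
Let the outputs be linear in the last layer $a$, which includes a bias, and let $p<1/2$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] $x_\star\in\{\pm1\}^m$, and labels are flipped independently with class-dependent probabilities $p_\pm\le p$.
\item[(b)] Each example has $K$ outputs and a one-hot label coded by $\pm1$. Independently across examples, labels pass through a transition matrix with diagonal entries at least $1-p$. The outputs stay in $[-H,H]$ along the solution.
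\end{enumerate}
Then
\[
\err\big(\phi(\theta_\infty),x_\star\big)\le\gamma^{-C'}\Big(\inf_{t_0}\delta(t_0)+\alpha(1+|a_0|^2)+\cN\Big)+C\gamma^{4(1-2p)} .
\]
In (a), $C'$ depends only on $p$, and $\E\cN\le\cW(R)$. In (b), $C'$ depends only on $p,K,H$, and $\E\cN\le K\cW(R)$.
\end{theorem}

For general corruption we give conditions on the architecture alone. Let $(z_i,y_i)$ be i.i.d.\ copies of $(z,y)$, with $|y|\le1$. For each $m$, take a network $\Phi_m(\theta;z)=F_m(\vartheta;z)\cdot a$ with $a_0=0$, and put $\phi_i(\theta)=\Phi_m(\theta;z_i)$. We identify a function of $z$ with its vector of values on the sample.
\begin{itemize}
\item[(N1)] For each $R'>0$, $\Phi_m$ is bounded on $\{|\theta-\theta_0|\le R'\}$, uniformly in $m$ and $z$, and $\E\cW(R')\to0$ as $m\to\infty$.
\item[(N2)] For each bounded measurable function $x$ and each $\epsilon>0$, there are readouts $v_m$ with $\sup_m|v_m|<\infty$ such that, for every $R'$,
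\[
\limsup_{m\to\infty}\ \E\sup_{|\vartheta-\vartheta_0|\le R'}\|F_m(\vartheta)v_m-x\|^2\le\epsilon .
\]
\end{itemize}
Section~\ref{sec:ex} verifies both conditions for ReLU networks of any fixed depth and arbitrary widths with a fixed skip connection.

\begin{theorem}\label{thm:univ}
Assume (N1) and (N2). If $y$ has a unique conditional median $x_\star(z)$ for almost every $z$, then for a fresh input $z$,
\[
\lim_{\gamma\to0}\ \limsup_{\alpha\to0}\ \limsup_{m\to\infty}\
\E\min\big\{(\Phi_m(\theta_\infty;z)-x_\star(z))^2,1\big\}=0 .
\]
In particular, DOP recovers any measurable signal with values in $[-1,1]$ from arbitrary input-dependent corruption with $\Prob(y\ne x_\star(z)\mid z)<1/2$, and from salt-and-pepper noise at any rate below $1$.
\end{theorem}

Neither threshold can be improved by any method, because at these rates two different signals can give the same law of the data.

\section{Convergence Analysis of Gradient Flow Dynamics}\label{sec:dyn}

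We use the slow time $\tau=2\alpha t$. As in \cite{woodworth,you}, integrating the equations for $g$ and $h$ gives
\[
s=\sigma\sinh u,\qquad \dot u=\rho,\qquad u_0=0 .
\]
Put $D=\sigma\cosh u\ge\sigma$. The chain rule holds almost everywhere, also for definable nonsmooth maps \cite{davis}. Together with \eqref{eq:flow}, it gives
\begin{equation}\label{eq:passive}
\Pi:=\ip{\rho}{\dot\phi}=2\alpha|\dot\theta|^2\ge0,\qquad
\ip{\rho}{F_\tau v}=2\alpha\,v\cdot\dot a\le|v|\sqrt{2\alpha\Pi}.
\end{equation}
Theorem~\ref{thm:main} uses nothing else about the motion of the network. Its proof has three steps, whose details are in Appendix~\ref{app:main}. The first is a standard path-length argument, as in \cite{oymak}.

\begin{lemma}\label{lem:energy}
The flow exists for all time and converges. Moreover, $\|\rho\|\le2e^{-\sigma\tau}$ and $|\theta_t-\theta_0|\le\min\{R/2,\sqrt{2t}\}$.
\end{lemma}

The second step bounds the speed of the reference system. Define
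\[
\bar s=\sigma\sinh\bar u,\qquad \bar D=\sigma\cosh\bar u,\qquad \bar\rho=\partial_\tau\bar u,\qquad q=\partial_\tau\bar s=\bar D\bar\rho .
\]
We use the same symbols for the random vectors whose $i$th entries are these functions, built from the law of $y_i$ and evaluated at $\zeta=y_i$. The entries of $\bar\rho$ are independent and \emph{have mean zero at every time}. They are therefore nearly orthogonal to any model of small complexity.

Call a Lipschitz function $r:[0,\infty)\to(0,C]$ an \emph{envelope} if $\dot r\le-\sigma r/8$ and, almost surely, $|\bar\rho_i|\le r$ and $|q_i|\le r^2$ for all $i$ and $\tau$. Put $\Lambda=\int_0^\infty r\,d\tau$ and $\ell=\log(3/\sigma)$.

\begin{lemma}\label{lem:env}
The solution of \eqref{eq:ref} is global. Entrywise,
\[
|x_\tau|\le1,\qquad \bar D\le3,\qquad |\bar\rho|\le2e^{-\sigma\tau},\qquad |\dot x|\le6e^{-\sigma\tau},\qquad |\partial_\tau\bar\rho|\le12e^{-\sigma\tau}.
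\]
There is an envelope with $\Lambda\le C\ell^2$. If all $y_i\in\{\pm1\}$, there is one with $r\le3$ and $\Lambda\le C\ell$, and each entry of $x_\tau$ moves monotonically in the direction of the sign of $\mu_i$.
\end{lemma}

The third step compares the two systems. Put
\[
\eta=\rho-\bar\rho,\qquad \nu=u-\bar u,\qquad w=s-\bar s,\qquad\text{so that}\quad x_\tau-\phi=\eta+w .
\]
For an envelope $r$, define
\[
B=\sigma(\cosh u-\cosh\bar u-\nu\sinh\bar u)\ge0,\qquad
\kappa=\frac{r^2}{r+\bar D},\qquad
S=\frac1m\sum_i\Big(\frac{\eta_i^2}2+\kappa_iB_i\Big).
\]

\begin{lemma}\label{lem:master}
For almost every $\tau$,
\begin{equation}\label{eq:master}
\dot S+\Pi+\tfrac12\ip{D\eta}{\eta}\le(29r-\sigma/8)S+\ip{\eta}{\dot x}+\ip{\bar\rho}{\dot\phi}.
\end{equation}
Moreover, for every $Q\ge1$,
\begin{equation}\label{eq:cross}
Q\ip{\kappa|w|}{|\eta|}\le\tfrac14\ip{D\eta}{\eta}+3Q^2rS .
\end{equation}
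\end{lemma}

The network enters \eqref{eq:master} through $\Pi$, which has the favorable sign, and through the last term, which is noise. The growth rate $29r$ is integrable, so the comparison holds for all time. This argument is in the spirit of passivity \cite{willems} and of the relative entropy method \cite{dafermos}. The proof of Lemma~\ref{lem:env} uses a maximum principle in the manner of Li and Yau \cite{liyau}.

We comment on the scope of the results.
\begin{itemize}
\item The theorems concern continuous time and bounded, independent corruption. They give error bounds and consistency. They do not give exact recovery at finite $m$, and the constants are not meant to be numerically useful.
\item The rate $\alpha$ must be small enough for $\delta(t_0)$ to be small, and large enough for $\cW(R)$ to be small. This window widens as $m$ grows.
\item Some term like $\cA$ is necessary, since a model that can only output $\mu$ never reaches the median. We do not bound $\cA$ or $\cW$ for the particular batch-normalized U-net used in \cite{you}.
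\end{itemize}

\section{Examples}\label{sec:ex}

\myparagraph{Deep ReLU networks}
Let $|z|\le1$, with one constant coordinate, and consider a ReLU network with $L$ weight matrices. If their Frobenius norms are at most $M_1,\dots,M_L$, its Rademacher complexity is at most $C\sqrt L\prod_jM_j/\sqrt m$ \cite{golowich}. Now let the last layer also read fixed features $\psi(z)$ with $|\psi(z)|\le1$, such as a bias. Then
\[
\cW(R)\le\frac{C\sqrt L\,(|\theta_0|+R)^L+R}{\sqrt m}.
\]
This bound does not depend on the widths. It applies to networks that are wide enough to fit arbitrary labels, and it gives (N1) whenever $|\theta_0|$ stays bounded. The radius $R$ may be much larger than $|\theta_0|$, so the hidden weights may change completely.

Suppose that $\psi$ consists of the first $N_m\to\infty$ terms of a sequence with $\sum_j\psi_j^2\le1$ and dense span in $L^2$, such as suitably scaled monomials. Then (N2) holds with $v_m$ supported on these features. In Theorem~\ref{thm:univ}, the skip connection supplies the approximation power, and Theorem~\ref{thm:main} shows that the learned features cannot spoil the fit.

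\myparagraph{Mixtures of structures}
The model $\phi$ may be any linear measurement of a sum of networks, matrix factorizations and tensor factorizations. Each block may have its own learning rate, which amounts to rescaling its parameters. Theorem~\ref{thm:main} needs no commutativity between the blocks or the measurements.

\myparagraph{The dependence on $\gamma$ is necessary}
For commuting models one lets $\gamma\to0$ first \cite{you}. A bound valid for all nonlinear models cannot be uniform in this limit.

\begin{proposition}\label{prop:lower}
For all small $\gamma$, Theorem~\ref{thm:main} is false with $C_\gamma<c\gamma^{-2}$. This holds already for $y=0$ and smooth models with one parameter.
\end{proposition}

\section{Conclusion}

The implicit bias of discrepant learning rates extends to nonlinear networks. It takes the form of a path from the mean to the median, which the network follows as far as its features allow. This gives recovery without early stopping under symmetric corruption and label noise, and under arbitrary corruption for networks with a universal set of fixed features. It remains open whether $C_\gamma$ can be polynomial in $1/\gamma$ for all laws, and whether the results extend to large step sizes.

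\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first derive the theorem from Lemmas~\ref{lem:energy}--\ref{lem:master}, and then prove these lemmas.

\myparagraph{The noise variable}
Define
\[
Z(\tau)=\sup_{|\theta-\theta_0|\le R}\big|\ip{\partial_\tau\bar\rho_\tau}{\phi(\theta)-\phi(\theta_0)}\big|,\qquad
N_0=\int_0^\infty e^{\sigma\tau/2}Z(\tau)\,d\tau,\qquad \cN=\frac{\sigma N_0}{48}.
\]
The entries of $\partial_\tau\bar\rho_\tau$ are independent, centered and bounded by $12e^{-\sigma\tau}$. Symmetrization and the contraction principle \cite{lt} give $\E Z(\tau)\le24e^{-\sigma\tau}\cW(R)$. Hence $\E\cN\le\cW(R)$. The rest of the proof is deterministic.

Since $\bar\rho_\tau=-\int_\tau^\infty\partial_{\tau'}\bar\rho_{\tau'}\,d\tau'$, every $\theta$ in the ball and every readout $v$ satisfy
\begin{equation}\label{eq:noise}
|\ip{\bar\rho_\tau}{\phi(\theta)-\phi(\theta_0)}|\le e^{-\sigma\tau/2}N_0,\qquad
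|\ip{\bar\rho_\tau}{F_\tau v}|\le\frac{4|v|}{R}e^{-\sigma\tau/2}N_0 .
\end{equation}
For the second bound, rescale $v$ to length $R/2$ and write $F_\tau v=\phi(\vartheta,a+v)-\phi(\vartheta,a)$. Both points lie in the ball by Lemma~\ref{lem:energy}.

\begin{lemma}\label{lem:gron}
Let $\tau_0=2\alpha t_0$ and $\delta=\delta(t_0)\le1/2$. Let $\tilde S\ge S$ be locally absolutely continuous, with $\tilde S(\tau_0)=S(\tau_0)$. Suppose that, for some $Q\ge1$ and $k\ge0$,
\[
\frac{d\tilde S}{d\tau}\le(Qr-\sigma/8)\tilde S+k(\tau)+\ip{\bar\rho}{\dot\phi}\qquad\text{for a.e. }\tau\ge\tau_0 .
\]
Then, for all $\tau\in[\tau_0,\infty]$,
\[
\err(\phi,x_\tau)\le CQ\sigma^{-3}e^{Q\Lambda}\Big(\delta+N_0+\int_{\tau_0}^\infty e^{\sigma\tau'/8}k(\tau')\,d\tau'\Big).
\]
\end{lemma}

\begin{proof}
The definition of $\delta$ gives $\tau_0\le2\delta\le1$. Since $s_i$ has the sign of $u_i$,
\[
|u_i(\tau_0)|\le\int_0^{\tau_0}|y_i-\phi_i|\,d\tau\le2\delta .
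\]
Likewise $|\bar u_i(\tau_0)|\le4\delta$. Also $\|x_{\tau_0}-\mu\|\le12\delta$. Thus $|w_i|\le C\delta$ and $B_i\le C\delta^2$ at time $\tau_0$, and so $S(\tau_0)\le C\delta$.

Let $G(\tau)=\exp(\sigma\tau/8-Q\int_0^\tau r)$. Then $e^{-Q\Lambda}\le Ge^{-\sigma\tau/8}\le1$ and $|\dot G|\le CQe^{\sigma\tau/8}$. With $n=\ip{\bar\rho}{\phi-\phi(\theta_0)}$ we have $\ip{\bar\rho}{\dot\phi}\le\dot n+Z$. Therefore
\[
\frac{d}{d\tau}(G\tilde S)\le G(k+\dot n+Z).
\]
Integrate the term $G\dot n$ by parts and apply \eqref{eq:noise}. This gives $S(\tau)\le\Gamma e^{-\sigma\tau/8}$, where
\[
\Gamma=Ce^{Q\Lambda}\Big(\delta+\frac{QN_0}\sigma+\int_{\tau_0}^\infty e^{\sigma\tau'/8}k(\tau')\,d\tau'\Big).
\]
Hence $\|\eta\|\le\sqrt{2\Gamma}e^{-\sigma\tau/16}$. Since $\dot\nu=\eta$, also $\|\nu\|\le6\delta+16\sqrt{2\Gamma}/\sigma$. If $|\nu_i|\le1$, then $|w_i|\le e\bar D_i|\nu_i|\le9|\nu_i|$. So $\min\{|w_i|,1\}\le9|\nu_i|$ in all cases, and
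\[
\err(\phi,x_\tau)\le2\|\eta\|^2+162\|\nu\|^2\le C\Gamma/\sigma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convergence to zero loss is Lemma~\ref{lem:energy}. As $\err\le1$, we may assume $\delta(t_0)\le1/2$. Let $v$ attain $A(\tau)$. Comparison with $v=0$ gives $|v|\le6/\sqrt\alpha\le3R$. Decompose
\begin{equation}\label{eq:split}
\ip{\eta}{\dot x}=\ip{\eta}{\dot x-F_\tau v}+\ip{\rho}{F_\tau v}-\ip{\bar\rho}{F_\tau v}.
\end{equation}
The first term is at most $\frac12\ip{D\eta}{\eta}+\|\dot x-F_\tau v\|^2/(2\sigma)$. By \eqref{eq:passive}, the second is at most $\Pi+\alpha|v|^2/2$. By \eqref{eq:noise}, the third is at most $12e^{-\sigma\tau/2}N_0$.

Inserting these bounds into \eqref{eq:master} gives the hypothesis of Lemma~\ref{lem:gron}, with $\tilde S=S$, $Q=29$ and $k=A/\sigma+12e^{-\sigma\tau/2}N_0$. The theorem follows because $\Lambda\le C\ell^2$ and $\ell\le C\log(1/\gamma)$.
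\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We have $\|\rho_0\|\le2$ and
\[
\frac{d}{d\tau}\frac{\|\rho\|^2}2=-\Pi-\ip{D\rho}{\rho}\le-\Pi-\sigma\|\rho\|^2 .
\]
This gives the decay of $\rho$, and hence the convergence of $u$. It also gives $\int|d\theta/dt|^2dt=\int\Pi\,d\tau\le2$, so $|\theta_t-\theta_0|^2\le2t$. While $\rho\ne0$,
\[
-\frac{d}{d\tau}\|\rho\|\ge2\sqrt{\sigma\Pi}=4\gamma\sqrt\alpha\,|\dot\theta| .
\]
If $\rho$ vanishes, the flow stops. The path of $\theta$ therefore has length at most $R/2$. All variables stay bounded, so the solution is global.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Fix one entry. We regard \eqref{eq:ref} as a locally Lipschitz differential equation in $C(I)$, with $I=[-1,1]$ or $I=[-3,3]$. The path $x_\tau$ is the same for both choices.

\emph{Step 1: basic bounds.} The derivative $\bar u'=\partial_\zeta\bar u$ solves $\partial_\tau\bar u'=1-\bar D\bar u'$, so $0\le\bar u'\le\tau$. Also $\E\bar\rho(y)=0$, so $\E\bar u(y)=0$. These two facts prevent blow-up. Differentiating \eqref{eq:ref} gives
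\[
\partial_\tau\bar\rho=-\dot x-\bar D\bar\rho,\qquad \dot x=-\E q(y).
\]
Let $\rho_+=\max_I\bar\rho\ge0$, $\rho_-=\min_I\bar\rho\le0$ and $o=\rho_+-\rho_-$. For almost every $\tau$ and any points $\zeta_\pm$ attaining these extrema,
\begin{equation}\label{eq:max}
\frac{d}{d\tau}(x+\rho_\pm)=-\bar D(\zeta_\pm)\rho_\pm .
\end{equation}
Thus the intervals $[x+\rho_-,x+\rho_+]$ are nested. They contain $x$ and start from $I$. It follows that
\begin{equation}\label{eq:nested}
o(\tau)\le|I|e^{-\sigma\tau},\qquad |x_\tau-x_{\tau'}|\le o(\tau')\quad\text{for }\tau'\le\tau .
\end{equation}
Taking $I=[-1,1]$ gives $|x|\le1$ and $|\bar\rho|\le2e^{-\sigma\tau}$. On this interval $|\zeta-x|\le2$, so $|\bar s|\le2$ and $\bar D\le3$. Hence $|q|\le6e^{-\sigma\tau}$, and the bounds on $\dot x$ and $\partial_\tau\bar\rho$ follow.

\emph{Step 2: the residual decays like $\ell/\tau$.} Now take $I=[-3,3]$. At an interior extremum of $\bar\rho$ we have $1-\bar D\bar u'=0$, and so $\bar D\ge1/\tau$.

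At $\zeta=3$ we have $\partial_\tau\bar u\ge1$ whenever $\bar s\le1$. Since $\arsinh(1/\sigma)\le\ell$, this gives $\bar D\ge\bar s\ge1\ge1/\tau$ for $\tau\ge\ell$. The endpoint $-3$ is symmetric. By \eqref{eq:max}, $\dot o\le-\max\{\sigma,1/\tau\}\,o$ for $\tau\ge\ell$. Using
\[
\max\{\sigma,1/\tau\}\ge\frac1\tau+\frac\sigma2-\frac\sigma2\mathbf 1_{\{\tau\le2/\sigma\}}
\]
and \eqref{eq:nested}, we obtain $o(\tau)\le17\min\{1,\ell/\tau\}e^{-\sigma\tau/2}$ for all $\tau$.

\emph{Step 3: $q$ decays like $(\ell/\tau)^2$.} Fix $\tau\ge1$ and set
\[
\omega=34\min\{1,\ell/\tau\}e^{-\sigma\tau/4},\qquad \lambda=\min\{\tau/2,1/\omega\}.
\]
On the time interval $J=[\tau-\lambda,\tau]$, Step 2 and \eqref{eq:nested} give $|\bar\rho|\le\omega$ and $|x-x_\tau|\le\omega$. We have
\[
\dot q=\bar s\bar\rho^2-\bar D(\dot x+q).
\]
Let $q_+=\max_Iq$. If $q_+>0$, then at a maximizer
\[
\bar s\bar\rho^2\le\omega q_+,\qquad \bar D\ge q_+/\omega,\qquad \dot x+q_+=q_+-\E q(y)\ge0 .
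\]
Consequently, almost everywhere on $J\cap\{q_+>0\}$,
\[
\dot q_+\le\omega q_+-\frac{q_+}\omega(\dot x+q_+)\le\omega q_+ .
\]
Suppose $q_+(\tau)>0$. The second inequality shows that $q_+>0$ throughout $J$. Let
\[
U(\tau')=\exp\big(\omega(\tau'-\tau)-(x_{\tau'}-x_\tau)/\omega\big),
\]
so that $U\ge e^{-2}$ on $J$ and $U(\tau)=1$. The first inequality says that $\frac{d}{d\tau'}(U/q_+)\ge U/\omega$. Integrating over $J$ gives
\[
q_+(\tau)\le e^2\omega/\lambda\le C\min\{1,\ell/\tau\}^2e^{-\sigma\tau/4}.
\]
Replacing $y$ by $-y$ gives the same bound for $-q$. For $\tau\le1$, Step 1 gives $|q|\le6$ on $[-1,1]$. Therefore $r=C\min\{1,\ell/\tau\}e^{-\sigma\tau/8}$ is an envelope, and its integral is at most $C\ell^2$.

\emph{Step 4: two-point laws.} By symmetry, let $\Prob(y=1)=\pi\le1/2$. Put $\Delta=\bar u(1)-\bar u(-1)$. Then $\bar u(1)=(1-\pi)\Delta$, $\bar u(-1)=-\pi\Delta$, and
\[
\dot\Delta=2-\sigma\sinh((1-\pi)\Delta)-\sigma\sinh(\pi\Delta),\qquad
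\ddot\Delta=-\big[(1-\pi)\bar D(1)+\pi\bar D(-1)\big]\dot\Delta .
\]
So $\dot\Delta$ is positive and decreases from $2$. The bracket is at least $\max\{\sigma,(2-\dot\Delta)/4\}$. While $\dot\Delta\ge1$ we have $\bar s(1)\le1$, and hence $\tau\le\Delta\le2\ell$. It follows that
\[
\dot\Delta\le2\min\{e^{-\sigma\tau},e^{-(\tau-2\ell)_+/4}\}.
\]
At $\zeta=\pm1$ we have $|\bar\rho|\le\dot\Delta$ and $|q|\le3\dot\Delta$. Thus $r=3\exp(-\sigma\tau/8-(\tau-2\ell)_+/16)$ is an envelope, with $\Lambda\le C\ell$. Finally,
\[
\dot x=-\pi(1-\pi)\big(\bar D(1)-\bar D(-1)\big)\dot\Delta\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
We work with one entry and then average. First,
\begin{equation}\label{eq:elem}
|D-\bar D|\le|w|,\qquad |w-\bar D\nu|\le B,\qquad w^2\le2\max\{D,\bar D\}B .
\end{equation}
The first two follow by integrating $|\sinh|\le\cosh$ once and twice. For the third, compare
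\[
B=\int_{\bar u}^u(\sigma\sinh\xi-\bar s)\,d\xi\qquad\text{and}\qquad
\frac{w^2}2=\int_{\bar u}^u(\sigma\sinh\xi-\bar s)\,\sigma\cosh\xi\,d\xi ,
\]
and note that $\cosh$ is largest at an endpoint.

The weight satisfies $\kappa\le r$ and $\kappa\bar D\le r^2$. The envelope bounds give $|\bar\rho|(r+\bar D)\le2r^2$, that is, $|\bar\rho|\le2\kappa$. Since $\dot r<0$ and $|\partial_\tau\bar D|\le r\bar D$, we also have $\dot\kappa/\kappa\le\dot r/r+r\le r-\sigma/8$.

By \eqref{eq:elem},
\[
Q\kappa|w||\eta|\le Q\kappa\sqrt{2B}\big(\sqrt D+\sqrt{\bar D}\big)|\eta|
\le\frac{D\eta^2}4+2Q^2r\kappa B+Qr\sqrt{2\kappa B}\,|\eta| .
\]
As $\sqrt{2\kappa B}\,|\eta|\le\kappa B+\eta^2/2$, this proves \eqref{eq:cross}.

Direct differentiation gives
\[
\dot\eta=\dot x-\dot\phi-D\eta-(D-\bar D)\bar\rho,\qquad \dot B=w\eta+\bar\rho(w-\bar D\nu).
\]
Combining these identities with the bounds above,
\[
\frac{d}{d\tau}\Big(\frac{\eta^2}2+\kappa B\Big)\le\eta(\dot x-\dot\phi)-D\eta^2+3\kappa|w||\eta|+(2r-\sigma/8)\kappa B .
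\]
Average over the entries and apply \eqref{eq:cross} with $Q=3$. Then use $D\eta^2/4\ge\sigma\eta^2/16$ and $\ip{\eta}{\dot\phi}=\Pi-\ip{\bar\rho}{\dot\phi}$. This gives \eqref{eq:master}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:label} and~\ref{thm:univ}}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
The constant $C'$ may change from line to line. Fix $t_0$ and put $\delta'=\delta(t_0)+\alpha(1+|a_0|^2)$. We may assume $\delta'\le1/2$. We use the two-point envelope of Lemma~\ref{lem:env}. It satisfies $|\dot x_i|\le r^2\le6\kappa_i$ and $r^4\le81e^{-\sigma\tau/2}$.

We claim that at each time there is a readout $v$ with
\begin{equation}\label{eq:claim}
|v|\le C'r^2(1+|a|),\qquad \ip{\eta}{\dot x-F_\tau v}\le\tfrac14\ip{D\eta}{\eta}+C'rS .
\end{equation}

\emph{Case (a).} The path takes one value $\xi_\pm(\tau)$ on each class. By monotonicity, $\xi_+-\xi_-\ge2(1-2p)$. Thus $\dot x=Mx+M'\mathbf 1$, where
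\[
M=\frac{\dot\xi_+-\dot\xi_-}{\xi_+-\xi_-},\qquad M'=\dot\xi_+-M\xi_+,\qquad |M|+|M'|\le C'r^2 .
\]
Let $v$ be $Ma$ with $M'$ added to the bias. Then $F_\tau v=M\phi+M'\mathbf 1$, so $\dot x-F_\tau v=M(\eta+w)$. The claim follows from \eqref{eq:cross}.

\emph{Case (b).} Let $X_\tau$ be the $K\times K$ matrix whose $j$th column is $(x_\tau+\mathbf 1)/2$ for an example of class $j$. Initially this column is the law of the noisy label. By Lemma~\ref{lem:env}, the diagonal entries are nondecreasing, while the others are nonincreasing and nonnegative. So $X_\tau$ is column diagonally dominant with margin $1-2p$, and $\|X_\tau^{-1}\|_{1\to1}\le1/(1-2p)$.

On each example, $\dot x=M(x+\mathbf 1)$, where $M=\dot XX^{-1}$ has norm at most $C'r^2$. Let $v$ be $Ma$ with $M\mathbf 1$ added to the bias. Again $\dot x-F_\tau v=M(\eta+w)$ on each example. Bounded outputs give $|s_i|\le H+1$ and $D_i\le H+2$. By \eqref{eq:elem} and $r^2\le6\kappa_i$, we get $r^2\|w\|^2\le C'S$. The claim follows from the Cauchy--Schwarz inequality.

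In this case the entries of one example are dependent. Independence was used only to bound $\E Z(\tau)$. Split that sum into the $K$ output channels. Each channel has independent entries, and its Rademacher average is at most $\cW(R)$ by Jensen's inequality. Hence $\E\cN\le K\cW(R)$.

\emph{Both cases.} It remains to control the size of $a$. Let $Y=\alpha|\theta-\theta_{t_0}|^2$. By \eqref{eq:passive}, $\dot Y\le\sqrt{2Y\Pi}$, and so
\[
\frac{d}{d\tau}(rY)\le(r-\sigma/8)rY+\frac\Pi2 .
\]
Lemma~\ref{lem:energy} gives $\alpha|a_{t_0}-a_0|^2\le2\alpha t_0\le2\delta'$. Therefore $\alpha(1+|a|^2)\le C(Y+\delta')$, and
\[
\ip{\rho}{F_\tau v}\le\frac\Pi2+\alpha|v|^2\le\frac\Pi2+C'r^4(Y+\delta').
\]
Also $1+|a|\le CR$, so \eqref{eq:noise} gives $|\ip{\bar\rho}{F_\tau v}|\le C'e^{-\sigma\tau/2}N_0$.

Combine these bounds with \eqref{eq:master}, \eqref{eq:split} and \eqref{eq:claim}. Then $\tilde S=S+rY$ satisfies the hypothesis of Lemma~\ref{lem:gron}, with $Q=C'$ and $k=C'e^{-\sigma\tau/2}(\delta'+N_0)$. Since $\Lambda\le C\ell$,
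\[
\err(\phi(\theta_\infty),x_\infty)\le\gamma^{-C'}(\delta'+\cN).
\]
Proposition~\ref{prop:end}(b) and the triangle inequality for $\sqrt{\err}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Fix $\gamma$ and apply Theorem~\ref{thm:main} conditionally on the inputs. The reference path consists of the values of bounded measurable functions $x_\tau(z)$, which depend on neither $m$ nor $\alpha$. Write $\operatorname{Lim}$ for $\limsup_{\alpha\to0}\limsup_{m\to\infty}$. By (N1), $\operatorname{Lim}\E\cN=0$.

\emph{Probe error.} For fixed $\tau$, apply (N2) to the function $\dot x_\tau$. With Lemma~\ref{lem:energy}, this gives $\operatorname{Lim}\E A(\tau)=0$. Since $e^{\sigma\tau}A(\tau)\le36e^{-\sigma\tau}$, the reverse Fatou lemma gives $\operatorname{Lim}\E\cA(0)=0$. Note that $\cA(t_0)\le\cA(0)$.

\emph{Early error.} We use the usual regret bound for the readout. Fix $\epsilon,T>0$, and take $v=v_m$ from (N2) for $\mu(z)=\E[y\mid z]$. Let $V=\sup_m|v_m|$. Then
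\[
\frac{d}{dt}\frac{|a-v|^2}2=\ip{\rho}{\phi-Fv}
\le-\frac{\|\phi-\mu\|^2}2+\frac{\|Fv-\mu\|^2}2+\ip{y-\mu-s}{\phi-Fv}.
\]
Integrating over $[0,T]$ gives
\[
\min_{t\le T}\|\phi-\mu\|^2\le\frac{V^2}T+\sup_{t\le T}\|Fv-\mu\|^2+2\sup_{t\le T}|\ip{y-\mu-s}{\phi-Fv}| .
\]
For $t\le T$, both $\theta_t$ and $(\vartheta_t,v)$ lie within $R'=\sqrt{2T}+V$ of $\theta_0$. By (N1), the outputs there are bounded by some $H$ that is independent of $m$ and $\alpha$. Hence $\|s\|_\infty\le\sigma\sinh(2\alpha T(1+H))$, and the integral term of $\delta$ is at most $\alpha T(1+H)$. By symmetrization, the contribution of $y-\mu$ has expectation at most $C\E\cW(R')$. Thus
\[
\operatorname{Lim}\E\inf_{t_0}\delta(t_0)\le V^2/T+\epsilon .
\]
Let $T\to\infty$ and then $\epsilon\to0$.

\emph{Conclusion.} We have shown that $\operatorname{Lim}\E\err(\phi(\theta_\infty),x_\infty)=0$. The clipped square is $2$-Lipschitz and $|\theta_\infty-\theta_0|\le R$. By symmetrization and contraction, passing from the sample to a fresh input costs at most $4\E\cW(R)$, which tends to zero as $m\to\infty$. Finally, $x_\infty(z)\to x_\star(z)$ as $\gamma\to0$ by Proposition~\ref{prop:end}(d), and bounded convergence applies.

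In the two corruption models of the theorem, both $\Prob(y<x_\star(z)\mid z)$ and $\Prob(y>x_\star(z)\mid z)$ are below $1/2$. The signal is therefore the unique conditional median.
\end{proof}

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:end}]
By Lemma~\ref{lem:env}, $x_\tau$ and $\bar u_\tau$ converge, with $\bar u_\infty(\zeta)=\arsinh((\zeta-x_\infty)/\sigma)$. Since $\E\bar u_\tau(y)=0$, the limit $x_\infty\in[-1,1]$ is the zero of the strictly decreasing function $\Psi(x)=\E\arsinh((y-x)/\sigma)$.

(a) Solve the first equation of \eqref{eq:ref} with $x_\tau\equiv x_\star$. The solution is odd about $x_\star$, so the second equation holds too. The claim follows from uniqueness.

(b) Let $b=|x_\infty-x_\star|$. The equation $\Psi(x_\infty)=0$ gives
\[
(1-p)\arsinh(b/\sigma)\le p\arsinh(2/\sigma)\le p\log(5/\sigma).
\]
Hence $b\le\frac\sigma2(5/\sigma)^{p/(1-p)}\le3\sigma^{1-2p}$.

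(c) By symmetry let $x_\star\ge0$. Then $\Psi(0)\ge0\ge\Psi(x_\star)$, so $0\le x_\infty\le x_\star$. Suppose $b=x_\star-x_\infty>0$, and note that $b\le1-x_\infty$. The function $\arsinh\xi-\log\xi$ decreases to $\log2$. Therefore
\[
(1-p)\log\frac{2b}\sigma\le(1-p)\arsinh\frac b\sigma
=\frac p2\Big(\arsinh\frac{1+x_\infty}\sigma-\arsinh\frac{1-x_\infty}\sigma\Big)\le\frac p2\log\frac2b .
\]
This gives $b/2\le(b/2)^{1-p/2}\le\sigma^{1-p}$.

(d) By bounded convergence, $\Psi(x)/\log(1/\sigma)\to\Prob(y>x)-\Prob(y<x)$. This limit is positive below a unique median and negative above it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clean}]
By the energy estimate in Lemma~\ref{lem:energy} and its analogue for $\theta^\circ$, both trajectories stay in the stated ball up to time $T$. There $\|s\|_\infty\le\sigma\sinh(2\alpha T(1+H))\le C_{H,T}\alpha$, and the field $\frac1m\sum_i(y_i-\phi_i)\nabla\phi_i$ is $C_H$-Lipschitz. Hence
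\[
\frac{d}{dt}|\theta-\theta^\circ|\le C_{H,T}\big(|\theta-\theta^\circ|+\alpha\big)+\Big|\frac1m\sum_i(y_i-\mu_i)\nabla\phi_i(\theta^\circ)\Big| .
\]
Since $\theta^\circ$ is deterministic, the last term has second moment at most $H^2/m$. Gr\"onwall's inequality gives $\E|\theta_T-\theta_T^\circ|^2\le C_{H,T}(\alpha^2+1/m)$. The claim follows because each $\phi_i$ is $H$-Lipschitz and the integral term of $\delta(T)$ is at most $\alpha T(1+H)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $y=0$ and split the entries into three equal groups, each with a common output. We prescribe the trajectory on $0\le\tau\le1/\sigma$ and then build a model that follows it. Let $u(0)=0$ and $\dot u=\rho$, where
\[
\rho_1=\frac{3\sigma}{\sqrt{D_1}},\qquad (\rho_2,\rho_3)=b(\tau)(\cos\tau,\sin\tau),\qquad
b^2+\rho_1^2=V(\tau):=10\sigma e^{6-6\sigma\tau}.
\]
The quantity $\rho_1^2$ decreases from $9\sigma$, so $b^2\ge\sigma$. Both $b$ and its total variation are $O(\sqrt\sigma)$. Integration by parts gives $|u_2|,|u_3|=O(\sqrt\sigma)$, so $D_2,D_3\le2\sigma$ for small $\sigma$. Consequently
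\[
\Pi:=-\frac{d}{d\tau}\frac{\|\rho\|^2}2-\ip{D\rho}{\rho}\ge\frac{3\sigma V-9\sigma^2-2\sigma V}3>0 .
\]
Define a scalar parameter by $\dot\theta=\sqrt{\Pi/(2\alpha)}$, and put $\phi(\theta(\tau))=-\rho-s$. Extend $\phi$ to a bounded smooth map on $\R$, keeping a common output in each group. Then $\ip{\rho}{\dot\phi}=\Pi=2\alpha\dot\theta^2$. Dividing by $\dot\theta$ shows that the trajectory solves \eqref{eq:flow}.

Here $x_\tau=0$, $\cA(0)=0$ and $\delta(0)=V(0)/3=O(\sigma)$. Also $\cW(R)\to0$ as $m\to\infty$, since there are only three distinct bounded outputs. At $\tau=1/\sigma$, however,
\[
3=\int_0^{u_1}\sqrt{\sigma\cosh\xi}\,d\xi\le2\sqrt{\sigma e^{u_1}} .
\]
So $s_1\ge9/8-\sigma/2\ge1$ for small $\sigma$, and $\err(\phi,0)\ge1/3$. This forces $C_\gamma\ge c/\sigma$.
\end{proof}

\end{document}
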